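\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\Prt}{\widetilde{\Pr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rk}{\operatorname{rk}}
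\newcommand{\Exp}{\mathsf{Exp}}

\begin{document}
\title{Optimal Convergence Exponents for Distributed Optimization\\ over Directed Graphs under Malicious Attacks using Pooled Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we present Pooled Trust with Restarts (PTR), an algorithm for constrained distributed optimization over directed graphs in which any number of agents may be malicious and each link supplies noisy observations of trust. Given an attack-free method with geometric rate $\rho$, PTR makes the $r$-th moment of the error decay with exponent at least
\[
\min\{r\ln(1/\rho),\ \lambda I_{\mL},\ \lambda I_{\mM},\ \delta I_{\mM}\}.
\]
Here $\lambda$ is the edge connectivity of the legitimate subgraph, $\delta$ is the least number of legitimate observers of an attacker, and $I_{\mL},I_{\mM}$ are the large deviation exponents of a single link. The agents need not know any of these four quantities. Earlier guarantees for this problem are limited by the exponent of a single link, whereas the trust terms above grow linearly with the connectivity. We prove that each of the three trust terms is necessary. When the trust distributions are known, the minimax trust exponent is exactly $\min\{\lambda,\delta\}$ times their Chernoff information.
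\end{abstract}

\section{Introduction}\label{sec:intro}
We study a group of agents that minimize the average of their strongly convex costs over a closed convex set. They communicate over a directed graph, and an unknown subset of the participants is malicious. If the transmitted data are the only evidence, exact optimization is impossible in general, because an attacker can follow the protocol with an invented cost \cite{sundaram}. Cyber-physical systems offer further evidence. From the physical signal that carries a message, a receiver can extract a noisy observation of whether the sender is trustworthy \cite{gil,yeminiTRO}. With these observations the true optimum can be found even against a malicious majority \cite{yeminiTAC,rp3}. Our goal is to determine how quickly it can be found.

The fastest guarantee we know of is due to Day{\i}, Akg\"un, Gil, Yemini, and Nedi\'c \cite{rp3}, whose Resilient Projected Push-Pull (RP3) algorithm converges geometrically in expectation. Let $\rho$ be the attack-free rate, let $n_{\mL}$ be the number of legitimate agents, and let $E$ be the margin between the mean trust observations and $1/2$. Their bounds on the expected error \cite[Theorems 4 and 5]{rp3} decay with exponents at most
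\begin{equation}\label{eq:old}
\min\Big\{\tfrac12\ln\tfrac1\rho,\ \tfrac{E^2}{n_{\mL}}\Big\}
\qquad\text{and}\qquad
\min\Big\{\tfrac12\ln\tfrac1\rho,\ E^2\Big\},
\end{equation}
for linearly and exponentially growing constraint sets, respectively. These results leave three gaps: 1)~half of the attack-free exponent is lost, 2)~the trust exponent does not improve when more agents observe an attacker, and 3)~there is no lower bound to compare against. The second gap is a property of the algorithm itself. An RP3 agent judges each in-neighbor by its own observations, so one unlucky link is enough to admit an attacker (Remark~\ref{rem:rp3}).

Pooling the evidence of many links raises two difficulties. First, the evidence travels through agents whose status is itself in question, and one wrongly trusted attacker can describe an entire fictitious network that supports it. Second, the amount of corroboration an agent should demand depends on the connectivity of the legitimate subgraph, which is unknown. We address the first difficulty by measuring support as the dimension of a randomly mixed subspace. An attack link can add only one dimension per round, and it can remove none. We address the second by trying every connectivity value and choosing among the results with a test that the attackers cannot falsify. Our contributions are the following.
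\begin{enumerate}
\item We introduce PTR and prove that, for every $r\ge1$ and every closed convex constraint set, the $r$-th moment of its error decays with exponent at least $\min\{r\ln(1/\rho),\Gamma\}$, where
\[
\Gamma=\min\{\lambda I_{\mL},\lambda I_{\mM},\delta I_{\mM}\}\ \ge\ 2\min\{\lambda,\delta\}E^2
\]
(Theorem~\ref{thm:main}). The factors $\lambda$ and $\delta$ use independence between links. Without that independence the same algorithm still has exponent at least $\min\{r\ln(1/\rho),2E^2\}$, which is at least twice each exponent in \eqref{eq:old}.
\item We prove that an algorithm that converges on all instances has exponent at most $\min\{\lambda I_{\mL},\delta I_{\mM}\}$ on each individual network, under mild nondegeneracy conditions (Theorem~\ref{thm:instance}). This equals $\Gamma$ if $I_{\mL}\le I_{\mM}$ or $\delta\le\lambda$. The remaining term $\lambda I_{\mM}$ is necessary in the worst case (Proposition~\ref{prop:middle}).
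\item For known trust distributions, we determine the minimax trust exponent over all algorithms (Theorem~\ref{thm:known}).
\end{enumerate}
Finally, we apply these results to average consensus, where they give the exact optimal exponent of the expected error.

\section{Related Works}
Without attackers, gradient tracking converges geometrically over directed graphs \cite{xin,pushpull}, also in the presence of constraints \cite{ppp}, and accelerated variants exist for unconstrained problems \cite{song}. We use such a method as a black box, so any improvement of the attack-free rate carries over to our setting. Defenses that rely only on the transmitted data limit the attackers or the heterogeneity of the costs, or they settle for a neighborhood of the optimum. See \cite{sundaram} and, for recent work, \cite{dropout,zhang}.

Stochastic trust observations were derived from wireless signals in \cite{gil}. They were applied to consensus in \cite{yeminiTRO} and to optimization with diminishing step sizes in \cite{yeminiTAC}. The protocol of \cite{l4dc} spreads trust opinions through a directed graph, and RP3 is built on it. Other work removes the past influence of detected attackers \cite{hadjicostis}, accounts for confidence in early decisions \cite{ballotta}, or treats intermittent attacks \cite{dynamic}. These papers do not obtain a convergence exponent that grows with the connectivity. From \cite{rp3} we take the problem, the projection onto growing sets, and the plan of analyzing the time at which the execution becomes nominal.

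The closest earlier work on pooling trust is Crowd Vetting \cite{crowd}. There, robots in an undirected graph take a majority vote among common neighbors, which reduces the number of observations needed for a given confidence. The gain comes from triangles in the graph. Our gain is governed by cuts, applies to directed graphs without triangles, and comes with matching lower bounds on the exponent. Exponents for Byzantine hypothesis testing with authenticated communication are studied in \cite{mallick}. In that problem the observations concern an external hypothesis, while ours concern the senders themselves.

Our construction adapts several known ideas. The use of disjoint paths against Byzantine relays goes back to \cite{dolev}, and the use of a small cut between honest and fake identities to \cite{sybilguard}. Our rank test is random linear network coding \cite{ho}, whose relation to edge connectivity is known \cite{cheung,haeupler}. We prove the version we need, in which attackers inject vectors adaptively. Sweeping a reliability threshold is in the spirit of generalized minimum distance decoding \cite{forney}, and our alarm stage is a simple distributed reset \cite{arora}. The lower bounds combine indistinguishable executions \cite{flm} with the standard change of measure from hypothesis testing \cite{dz}.

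\section{Problem Formulation}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\Pi_{\mathcal C}$ for the projection onto a nonempty closed convex set $\mathcal C$, and $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. For weights $w_e$ and a set of links $F$, we let $w(F)=\sum_{e\in F}w_e$. A minimum over the empty set is $+\infty$.

\subsection{Problem Setup}
The agents $\mV=\{1,\dots,n\}$, $n\ge2$, communicate in synchronous rounds $k=0,1,\dots$ over a directed graph $\mG=(\mV,\mE)$. A link $(j,i)\in\mE$, where $j\neq i$, carries messages from $j$ to $i$. Each agent knows $n$, its own index, the round number, and its in- and out-neighbors. It may send different messages on different links, and it knows on which link each message arrives.

The set $\mV$ is partitioned into a nonempty set $\mL$ of legitimate agents and a set $\mM$ of malicious agents. The legitimate agents do not know this partition. The messages of the malicious agents may depend on the whole instance, on the entire past, and on the legitimate messages of the current round. They cannot depend on random numbers that legitimate agents have not yet drawn. We call any such strategy an \emph{attack}. Agent $i\in\mL$ holds a cost $f_i$ and an initial point $x_i[0]\in\mX$. With $n_{\mL}=|\mL|$, the task is to find
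\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in\mX}\ \frac1{n_{\mL}}\sum_{i\in\mL}f_i(x).
\end{equation}

\begin{assumption}[Costs and Constraints]\label{as:cost}
Each $f_i:\R^d\to\R$, $i\in\mL$, is $\mu$-strongly convex with an $L$-Lipschitz gradient. The set $\mX\subseteq\R^d$ is a nonempty closed convex set, possibly unbounded.
\end{assumption}

\begin{assumption}[Connectivity]\label{as:conn}
The graph $\mG_{\mL}$ induced by $\mL$ is strongly connected.
\end{assumption}

Unlike \cite{rp3}, we allow malicious agents that no legitimate agent observes. Let $\mE_{\mL}$ be the set of \emph{legitimate links}, which join two agents of $\mL$. Let $\mE_{\mM}$ be the set of \emph{attack links}, which lead from $\mM$ to $\mL$.

\begin{definition}[Connectivity Parameters]
The edge connectivity $\lambda$ is the least number of legitimate links entering a nonempty proper subset of $\mL$. If $n_{\mL}=1$, we set $\lambda=n$. The observation number $\delta$ is the least number of legitimate out-neighbors of a malicious agent, among the malicious agents that have at least one. We let $\kappa\triangleq\min\{\lambda,\delta\}$.
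\end{definition}
Under Assumption~\ref{as:conn} we have $1\le\kappa\le\lambda\le n$. These parameters appear only in the analysis.

\subsection{Trust Observations}
In every round $k$, a legitimate agent $i$ obtains an observation $\alpha_e[k]\in[0,1]$ for each incoming link $e=(j,i)$. As in \cite{yeminiTRO}, it accumulates
\[
\beta_e[k]\triangleq\sum_{t=0}^{k-1}\big(\alpha_e[t]-\tfrac12\big).
\]

\begin{assumption}[Trust Observations]\label{as:trust}
The observations are not affected by the attack and are independent of the agents' random numbers. Moreover:
\begin{enumerate}
\item[i)] For each link $e$, the sequence $\{\alpha_e[k]\}_k$ is i.i.d. Its mean is above $1/2$ if $e\in\mE_{\mL}$ and below $1/2$ if $e\in\mE_{\mM}$.
\item[ii)] The sequences of distinct links are mutually independent.
\end{enumerate}
\end{assumption}
The distributions may differ between links. Part ii) is also assumed in \cite{crowd}, and we state separately what holds without it.

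Let $Z_e=\alpha_e[0]-\frac12$ for $e\in\mE_{\mL}$ and $Z_e=\frac12-\alpha_e[0]$ for $e\in\mE_{\mM}$. Let $E$ be the largest number in $(0,\frac12]$ with $\E[Z_e]\ge E$ for all these links.

\begin{definition}[Trust Exponents]
For $s\ge0$, let
\[
\phi_{\mL}(s)\triangleq\min_{e\in\mE_{\mL}}\big(-\ln\E[\exp(-sZ_e)]\big),\qquad I_{\mL}\triangleq\sup_{s\ge0}\phi_{\mL}(s),
\]
and define $\phi_{\mM}$ and $I_{\mM}$ in the same way from $\mE_{\mM}$. The \emph{trust exponent of the network} is
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\min\{\lambda I_{\mL},\ \kappa I_{\mM}\}.
\end{equation}
\end{definition}
Since $Z_e$ lies in an interval of length one, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\min\{\phi_{\mL}(s),\phi_{\mM}(s)\}\ge sE-s^2/8 .
\end{equation}
Taking $s=4E$ shows that $I_{\mL},I_{\mM}\ge2E^2$ and $\Gamma\ge2\kappa E^2$.

\subsection{Problem Definition}
Let $x_i[k]$ be the estimate of agent $i$ after $k$ rounds. We define the error and, for $r\ge1$, its exponent by
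\[
\Delta[k]\triangleq\max_{i\in\mL}\norm{x_i[k]-x^*},\qquad
\Exp_r\triangleq\liminf_{k\to\infty}\ -\frac1k\ln\sup_{\text{attacks}}\E\big[\Delta[k]^r\big].
\]
The optimality and consensus errors of \cite{rp3} are at most $\Delta[k]$ and $2\Delta[k]$, respectively.

\begin{problem}\label{prob:upper}
Design an algorithm that converges to $x^*$ almost surely and makes $\Exp_r$ as large as possible, without knowledge of $\lambda$, $\delta$, or the trust distributions.
\end{problem}
\begin{problem}\label{prob:lower}
Determine the limit that the trust observations impose on $\Exp_r$ for all algorithms.
\end{problem}

\section{Pooled Trust with Restarts (PTR) Algorithm}
\subsection{Background}
PTR runs an attack-free method, which we call the \emph{base method}. An agent starts it from $x_i[0]$ with a set of presumed participants, and exchanges its messages only with neighbors in that set.

\begin{assumption}[Base Method]\label{as:base}
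There are $C_0>0$ and $\rho\in(0,1)$ with the following property. If all legitimate agents start the base method in the same round with participant set $\mL$, then for every $t\ge0$ their estimates after $t$ rounds are within distance $C_0\rho^t$ of $x^*$.
\end{assumption}

The method underlying RP3 is one admissible choice.

\begin{theorem}[Theorem 1 of \cite{ppp}, as restated in \cite{rp3}]\label{thm:ppp}
Let Assumptions~\ref{as:cost} and~\ref{as:conn} hold, and run Projected Push-Pull on $\mG_{\mL}$ with sufficiently small constant step sizes. Then the vector $\mathbf e[t]\in\R^3$ of optimality, consensus, and gradient tracking errors satisfies $\mathbf e[t+1]\le M\mathbf e[t]$ entrywise. Here $M$ has positive entries and spectral radius $\rho(M)<1$.
\end{theorem}

The optimality error in Theorem~\ref{thm:ppp} is a positively weighted Euclidean norm of the agents' distances to $x^*$. Bounding $\mathbf e[0]$ by a multiple of the Perron vector of $M$ gives Assumption~\ref{as:base} with $\rho=\rho(M)$. This is the same $\rho$ as in \eqref{eq:old}.

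\subsection{Algorithm}
PTR is given in Algorithm~\ref{alg:ptr}. It works in epochs, which run alongside the base method. Epoch $m\ge1$ consists of the rounds $t_m,\dots,t_{m+1}-1$ and uses the resolution $q_m$, where
\[
t_m\triangleq n^2m^2,\qquad q_m\triangleq\frac{t_m}{2m}.
\]
At the start of epoch $m$, agent $i$ gives each incoming link $e=(j,i)$ the integer weight
\begin{equation}\label{eq:weight}
w_e=w_{ij}\triangleq\big\lfloor\beta_e[t_m]/q_m\big\rfloor\in\{-m,\dots,m\}.
\end{equation}
It sets $w_{ij}=0$ if $(j,i)\notin\mE$. Malformed messages are ignored. Whenever the base method has no estimate, for instance before it is first started, $x_i[0]$ is used in its place.

\begin{algorithm}[t]
\caption{Pooled Trust with Restarts (PTR), at legitimate agent $i$}\label{alg:ptr}
\begin{algorithmic}[1]
\STATE Set $\hL_i[0]=\emptyset$. In every round, update the values $\beta_e$, advance the base method if it has been started, and output $x_i[k]$ according to \eqref{eq:output}.
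\FOR{epochs $m=1,2,\dots$}
\STATE Compute the weights \eqref{eq:weight}.
\STATE \emph{($2mn^2$ rounds.)} For the levels $c=-m+1,\dots,m$ in turn, run the rank tests of all $j\in\mV$ in parallel.
\STATE Form the candidate sets $\mA_i(1),\dots,\mA_i(n)$ by \eqref{eq:score}.
\STATE \emph{($n$ rounds.)} For all $h\in\{1,\dots,n\}$ in parallel, flood the reports, listening only to $\mA_i(h)$.
\STATE Set $\hL_i[m]=\mK_i(h)$ for the largest $h$ whose table is closed. If there is none, set $\hL_i[m]=\{i\}$.
\STATE \emph{($n$ rounds.)} Raise an alarm if $\hL_i[m]\ne\hL_i[m-1]$. Flood alarms, listening only to $\hL_i[m]$.
\STATE If alarmed, restart the base method at time $t_{m+1}$ with participant set $\hL_i[m]$, and clear the alarm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The three stages take $2mn^2+2n\le(2m+1)n^2=t_{m+1}-t_m$ rounds, so they fit in the epoch. We now specify them.

\subsubsection{Measuring support by rank}
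A link $e$ is \emph{open at level $c$} if $w_e\ge c$. In the \emph{rank test} of agent $j$ at level $c$, each legitimate agent $i$ keeps a subspace $U_i\subseteq\R^{n^3}$. Initially $U_i=\R^{n^3}$ if $i=j$, and $U_i=\{0\}$ otherwise. The test lasts $n^2$ rounds. In each of them, agent $i$ sends the vector $\Pi_{U_i}(g)$ on each outgoing link, where $g$ is a fresh standard Gaussian vector drawn separately for each link. It then enlarges $U_i$ by the vectors received on its open incoming links, one vector per link. At the end of the test it records
\[
\nu_{ij}(c)\triangleq\big\lceil\dim U_i/n^2\big\rceil\in\{0,\dots,n\}.
\]
For each guess $h\in\{1,\dots,n\}$ of the connectivity, it forms scores and a candidate set:
\begin{equation}\label{eq:score}
\sigma_{ij}(h)\triangleq\sum_{c=-m+1}^{m}\min\{h,\nu_{ij}(c)\}-hm,\qquad
\mA_i(h)\triangleq\{j\in\mV:\sigma_{ij}(h)>0\}.
\end{equation}
The sum over levels lets strong evidence on some links outweigh weak misleading evidence on others.

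\subsubsection{Selecting the connectivity}
The \emph{report} of agent $i$ is the vector $(w_{ij})_{j\in\mV}$. For each $h$, agent $i$ keeps a table with at most one report per agent, initially only its own. In each of $n$ rounds it sends the table to its out-neighbors. It fills empty entries from the corresponding tables of its in-neighbors in $\mA_i(h)$, breaking ties by the index of the sender. Let $\mK_i(h)$ be the set of agents with an entry in the final table. The table is \emph{closed} if the weights recorded in it satisfy
\begin{equation}\label{eq:closed}
\sum_{l\in\mK_i(h)}w_{lj}\le0\qquad\text{for every }j\notin\mK_i(h).
\end{equation}
Thus a table is closed when its members, taken together, trust nobody outside it.

\subsubsection{Restarting and bounding the output}
The agents never learn whether their estimate of $\mL$ is final. They therefore restart after every change, and the last change triggers the restart that matters. In the alarm stage, an alarmed agent signals its out-neighbors in every round. Agent $i$ becomes alarmed when it receives a signal from a member of $\hL_i[m]$.

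Before the last restart, the attackers may control the estimate $y_i[k]$ of the base method. Following the idea of growing sets from \cite{rp3}, agent $i$ outputs
\begin{equation}\label{eq:output}
x_i[k]=\Pi_{\mX_{i,k}}(y_i[k]),\qquad \mX_{i,k}\triangleq\{x\in\mX:\norm{x-x_i[0]}\le k\}.
\end{equation}
This projection is not fed back into the base method, so it needs no tuning.

\section{Analysis}
In this section, we solve Problem~\ref{prob:upper}. We first give a condition on the weights under which all legitimate agents find $\mL$, whatever the attack. We then bound the probability that this condition fails and convert the bound into a convergence rate. Assumptions~\ref{as:cost} and~\ref{as:conn} are in force throughout.

\begin{definition}[Good Epochs and the Nominal Time]\label{def:good}
An epoch is \emph{good} if its weights satisfy
\begin{enumerate}
\item[(G1)] $w(F)>0$ for every $F\subseteq\mE_{\mL}$ with $|F|=\lambda$, and
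\item[(G2)] $w(F)\le0$ for every $F\subseteq\mE_{\mM}$ with $|F|=\kappa$.
\end{enumerate}
Let $m^*$ be the least $m\ge1$ such that $\hL_i[m']=\mL$ for all $i\in\mL$ and all $m'\ge m$. The \emph{nominal time} is $T\triangleq t_{m^*+1}$, with $T=\infty$ if there is no such $m$.
\end{definition}

By averaging over subsets, (G1) extends to all $F\subseteq\mE_{\mL}$ with $|F|\ge\lambda$, and (G2) extends to all $F\subseteq\mE_{\mM}$ with $|F|\ge\kappa$. Individual links may have the wrong sign in a good epoch.

\subsection{Preliminary Results: Identifying the Legitimate Agents}
Fix an epoch $m$. Let $u(c)$ be the number of legitimate links that are not open at level $c$, and let $v(c)$ be the number of attack links that are open at level $c$.

\begin{lemma}[Rank Test]\label{lem:rank}
Under every attack, almost surely, for all levels $c$ and all $i\in\mL$,
\[
\nu_{ij}(c)\le v(c)\quad\text{if }j\in\mM,\qquad\qquad
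\nu_{ij}(c)\ge\lambda-u(c)\quad\text{if }j\in\mL.
\]
\end{lemma}
\begin{proof}
Fix $j$ and $c$. Let $U_i^t$ be the subspace of agent $i$ after $t$ rounds of the test. For nonempty $S\subseteq\mL$, let $\rk_t(S)=\dim\sum_{i\in S}U_i^t$.

Suppose that $j\in\mM$. Then $\rk_0(\mL)=0$. A vector sent by a legitimate agent already lies in $\sum_{i\in\mL}U_i^t$, so only open attack links can enlarge this sum. Hence $\rk_{n^2}(\mL)\le n^2v(c)$, which gives the first claim.

Suppose that $j\in\mL$, and let $h=\lambda-u(c)$. We may assume $h\ge1$. At least $h$ open legitimate links enter each nonempty proper subset of $\mL$. We prove by induction on $t\le n^2$ that, almost surely,
\begin{equation}\label{eq:induction}
\rk_t(S)\ge h\,(t+|S|-n)\qquad\text{for all nonempty }S\subseteq\mL.
\end{equation}
For $t=0$, the right side is nonpositive. For $S=\mL$, the inequality always holds, because $j\in S$ gives $\rk_t(S)=n^3\ge ht$.

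Now assume \eqref{eq:induction} at time $t<n^2$, and take $S\ne\mL$. Choose $h$ open legitimate links entering $S$, the first $h$ in a fixed order. Let $j_1,\dots,j_h\in\mL\setminus S$ be their tails, which may repeat, and let $g_1,\dots,g_h$ be the vectors sent on them in the next round. Put
\[
W_0=\sum_{i\in S}U_i^t,\qquad W_\ell=W_{\ell-1}+\operatorname{span}(g_\ell)\quad(\ell=1,\dots,h).
\]
Whatever the attackers send, $W_h\subseteq\sum_{i\in S}U_i^{t+1}$. Conditioned on the past and on $g_1,\dots,g_{\ell-1}$, the vector $g_\ell$ is standard Gaussian on $U^t_{j_\ell}$. A proper subspace of $U^t_{j_\ell}$ has probability zero under this law. Therefore, almost surely, for each $\ell$ we have $g_\ell\notin W_{\ell-1}$ or $U^t_{j_\ell}\subseteq W_{\ell-1}$.

If $g_\ell\notin W_{\ell-1}$ for every $\ell$, then $\rk_{t+1}(S)\ge\rk_t(S)+h$. Otherwise $W_h$ contains $W_0+U^t_{j_\ell}$ for some $\ell$, and so $\rk_{t+1}(S)\ge\rk_t(S\cup\{j_\ell\})$. In both cases the induction hypothesis gives $\rk_{t+1}(S)\ge h(t+1+|S|-n)$.

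Finally, \eqref{eq:induction} with $S=\{i\}$ and $t=n^2$ gives $\dim U_i\ge hn^2-h(n-1)$. This exceeds $(h-1)n^2$ because $h\le n$. Hence $\nu_{ij}(c)\ge h$.
\end{proof}

There are countably many tests, so from now on we work on the probability-one event that Lemma~\ref{lem:rank} holds in all of them.

\begin{lemma}[Candidate Sets]\label{lem:score}
In a good epoch, every $i\in\mL$ has $\mA_i(h)\subseteq\mL$ for all $h\ge\lambda$, and $\mA_i(\lambda)=\mL$.
\end{lemma}
\begin{proof}
A link $e$ is open at exactly $w_e+m$ of the levels $-m+1,\dots,m$. Hence every set $F$ of links satisfies
\begin{equation}\label{eq:layer}
\sum_{c=-m+1}^m\big|\{e\in F:w_e\ge c\}\big|=w(F)+m|F|.
\end{equation}

Let $j\in\mM$ and $h\ge\lambda$. Let $F$ consist of the $\min\{h,|\mE_{\mM}|\}$ attack links of largest weight. Exactly $\min\{h,v(c)\}$ links of $F$ are open at level $c$. By Lemma~\ref{lem:rank} and \eqref{eq:layer},
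\[
\sigma_{ij}(h)\le w(F)+m|F|-hm\le w(F).
\]
If there are no attack links, then $w(F)=0$. Otherwise $|\mE_{\mM}|\ge\delta$, so $|F|\ge\kappa$, and (G2) gives $w(F)\le0$. In both cases $j\notin\mA_i(h)$.

Let $j\in\mL$. If $j=i$, then $\nu_{ii}(c)=n$ at all levels, and $\sigma_{ii}(\lambda)=\lambda m>0$. If $j\ne i$, there are at least $\lambda$ legitimate links. Let $F$ consist of the $\lambda$ legitimate links of smallest weight. Exactly $\max\{\lambda-u(c),0\}$ links of $F$ are open at level $c$. By Lemma~\ref{lem:rank}, this number is at most $\min\{\lambda,\nu_{ij}(c)\}$. So \eqref{eq:layer} and (G1) give $\sigma_{ij}(\lambda)\ge w(F)>0$.
\end{proof}

A guess that is too large can therefore omit legitimate agents, but it cannot admit malicious ones. The test \eqref{eq:closed} detects such omissions.

\begin{proposition}[Identification]\label{prop:ident}
If epoch $m$ is good, then $\hL_i[m]=\mL$ for every $i\in\mL$.
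\end{proposition}
\begin{proof}
Let $h\ge\lambda$. By Lemma~\ref{lem:score}, legitimate agents copy entries for this $h$ only from legitimate agents. By induction on the rounds, their tables contain only true reports of legitimate agents. In particular, $i\in\mK_i(h)\subseteq\mL$.

We claim that such a table is closed if and only if $\mK_i(h)=\mL$. Suppose that $\mK_i(h)\ne\mL$. At least $\lambda$ links lead from $\mL\setminus\mK_i(h)$ into $\mK_i(h)$, and by (G1) their total weight is positive. Grouping these links by their tails, we find an agent $j$ that violates \eqref{eq:closed}. Suppose instead that $\mK_i(h)=\mL$. Each $j\notin\mL$ has either no link into $\mL$ or at least $\delta\ge\kappa$ of them, so \eqref{eq:closed} follows from (G2).

For $h=\lambda$, every legitimate agent listens to all its legitimate in-neighbors. Strong connectivity gives $\mK_i(\lambda)=\mL$ after $n$ rounds, so this table is closed. The largest $h$ with a closed table is thus at least $\lambda$. By the claim, it has $\mK_i(h)=\mL$.
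\end{proof}

\subsection{Bounding the Nominal Time}
\begin{lemma}\label{lem:prob}
Under Assumption~\ref{as:trust}, for all $s,s'\ge0$, the probability that epoch $m$ is not good is at most
\begin{equation}\label{eq:pm}
p_m\triangleq\binom{|\mE_{\mL}|}{\lambda}\exp\big(\lambda sq_m-\lambda t_m\phi_{\mL}(s)\big)+\binom{|\mE_{\mM}|}{\kappa}\exp\big(-\kappa t_m\phi_{\mM}(s')\big).
\end{equation}
Without part ii) of the assumption, this holds with $\lambda$ and $\kappa$ replaced by $1$ in \eqref{eq:pm}.
\end{lemma}
\begin{proof}
By \eqref{eq:weight}, $q_mw_e\le\beta_e[t_m]<q_m(w_e+1)$. If a set $F$ violates (G1), then $\sum_{e\in F}\beta_e[t_m]<\lambda q_m$. By Markov's inequality and independence, this has probability at most
\[
\exp(\lambda sq_m)\prod_{e\in F}\big(\E[\exp(-sZ_e)]\big)^{t_m}\le\exp\big(\lambda sq_m-\lambda t_m\phi_{\mL}(s)\big).
\]
If $F$ violates (G2), then $\sum_{e\in F}\beta_e[t_m]>0$. In the same way, this has probability at most $\exp(-\kappa t_m\phi_{\mM}(s'))$. A union bound over $F$ proves \eqref{eq:pm}.

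An epoch is also good whenever every legitimate link has positive weight and every attack link has nonpositive weight. Applying the same estimates to single links proves the last statement.
\end{proof}

\begin{proposition}\label{prop:T}
Let Assumption~\ref{as:trust} hold and let $0<\gamma<\Gamma$. There is a finite $H(\gamma)$, independent of the attack, the costs, and the base method, such that $\E[\exp(\gamma T)]\le H(\gamma)$. Without part ii) of the assumption, this holds for $0<\gamma<\min\{I_{\mL},I_{\mM}\}$.
\end{proposition}
\begin{proof}
Choose $s,s'$ with $\lambda\phi_{\mL}(s)>\gamma$ and $\kappa\phi_{\mM}(s')>\gamma$. Then $\sum_mp_m<\infty$. By the Borel--Cantelli lemma and Proposition~\ref{prop:ident}, $m^*$ is finite almost surely. If $m^*=m+1\ge2$, some legitimate agent has a wrong estimate in epoch $m$. That epoch is then not good, and $T=t_{m+2}$. Hence, for every integer $m_0\ge1$,
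\begin{equation}\label{eq:mgf}
\E[\exp(\gamma T)]\le\exp(\gamma t_{m_0+1})+\sum_{m\ge m_0}p_m\exp(\gamma t_{m+2}).
\end{equation}
The series converges, because $t_m$ is quadratic in $m$ while $q_m$ and $t_{m+2}-t_m$ are linear. We let $H(\gamma)$ be the right side with $m_0=1$. For the last statement, we use the second form of Lemma~\ref{lem:prob}.
\end{proof}

\subsection{Asymptotic Results}
Let $R_0\triangleq\max_{i\in\mL}\norm{x_i[0]-x^*}$.

\begin{theorem}[Almost Sure Convergence]\label{thm:as}
Let Assumptions~\ref{as:cost}--\ref{as:base} hold, with or without Assumption~\ref{as:trust}(ii). Under every attack, almost surely $T<\infty$ and
\begin{equation}\label{eq:as}
\Delta[k]\le C_0\rho^{\,k-T}\qquad\text{for all }k\ge\max\{T,R_0\}.
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:T} shows that $T$ is finite. By the minimality of $m^*$ and the convention $\hL_i[0]=\emptyset$, some legitimate agent changes its estimate in epoch $m^*$ and raises an alarm. In that epoch all legitimate agents listen to $\mL$, so the alarm reaches all of them within $n$ rounds. They all restart at time $T$ with participant set $\mL$.

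In later epochs, no legitimate agent changes its estimate or listens to an attacker in the alarm stage. There are thus no further restarts, and Assumption~\ref{as:base} gives $\norm{y_i[k]-x^*}\le C_0\rho^{k-T}$ for $k\ge T$. For $k\ge R_0$ we have $x^*\in\mX_{i,k}$, so the projection in \eqref{eq:output} does not increase the distance to $x^*$.
\end{proof}

\subsection{Finite Time Analysis}
We now state our main result.

\begin{theorem}[Expected Convergence Rate]\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:base} hold. Let $r\ge1$, and let $\gamma>0$ satisfy $\gamma<\Gamma$ and $\gamma\le r\ln(1/\rho)$. Then, under every attack and for all $k\ge R_0$, the iterates of PTR satisfy
\begin{equation}\label{eq:main}
\E\big[\Delta[k]^r\big]\le H(\gamma)\,(C_0+2k)^r\exp(-\gamma k).
\end{equation}
Consequently,
\begin{equation}\label{eq:exponent}
\Exp_r\ge\min\big\{r\ln(1/\rho),\ \lambda I_{\mL},\ \lambda I_{\mM},\ \delta I_{\mM}\big\}.
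\end{equation}
Without Assumption~\ref{as:trust}(ii), the same algorithm has $\Exp_r\ge\min\{r\ln(1/\rho),I_{\mL},I_{\mM}\}$.
\end{theorem}
\begin{proof}
Fix $k\ge R_0$. If $T\le k$, then \eqref{eq:as} and $\rho^r\le\exp(-\gamma)$ give $\Delta[k]^r\le C_0^r\exp(-\gamma(k-T))$. If $T>k$, then \eqref{eq:output} gives $\Delta[k]\le k+R_0\le2k$, and we have $\exp(-\gamma(k-T))\ge1$. In both cases,
\begin{equation}\label{eq:pathwise}
\Delta[k]^r\le(C_0+2k)^r\exp(-\gamma k)\exp(\gamma T).
\end{equation}
Taking expectations and using Proposition~\ref{prop:T} proves \eqref{eq:main}. Letting $\gamma$ increase to $\min\{r\ln(1/\rho),\Gamma\}$ proves \eqref{eq:exponent}. The last statement follows in the same way from the last statement of Proposition~\ref{prop:T}.
\end{proof}

Whenever $\Gamma\ge r\ln(1/\rho)$, the attackers cause no loss in the guaranteed exponent. The algorithm does not depend on $r$, so all moments converge geometrically at once, also for unbounded $\mX$. At a smaller exponent, the constant can be made explicit.

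\begin{corollary}\label{cor:explicit}
Let Assumptions~\ref{as:cost}--\ref{as:base} hold. Put $\gamma=\min\{r\ln(1/\rho),\kappa E^2\}$ and $k_0=(81n^2+\ln(1/E))/E^2$. Then, under every attack and for all $k\ge R_0$,
\[
\E\big[\Delta[k]^r\big]\le(C_0+2k)^r\exp\big(-\gamma(k-k_0)\big).
\]
\end{corollary}
\begin{proof}
Let $m_0=\lceil8/E\rceil\ge16$. For $m\ge m_0$, apply Lemma~\ref{lem:prob} with $s=s'=4(E-\frac1{2m})$, and put $b_m=n^2\exp(-2n^2(Em-\frac12)^2)\le1$. There are fewer than $n^2$ links, so \eqref{eq:hoeffding} gives $p_m\le b_m^{\lambda}+b_m^{\kappa}\le2b_m^\kappa$.

We have $Em-\frac12\ge\frac{15}{16}Em$ and $m+2\le\frac98m$. Since $2(\frac{15}{16})^2-(\frac98)^2>0.49$, it follows that
\[
p_m\exp(\kappa E^2t_{m+2})\le2\big(n^2\exp(-0.49\,n^2E^2m^2)\big)^{\kappa}\le2\exp(-3Em).
\]
The last step uses $n^2\le\exp(n^2)$ and $0.49z^2-1\ge3z$ for $z=Em\ge8$. These terms sum to at most $1/E$. Also $t_{m_0+1}\le n^2(8/E+2)^2\le81n^2/E^2$.

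Inequality \eqref{eq:mgf} remains valid when $s$ and $s'$ vary with $m$, and it gives
\[
\E[\exp(\kappa E^2T)]\le\exp(81\kappa n^2)+\frac1E\le\frac1E\exp(81\kappa n^2)\le\exp(\kappa E^2k_0).
\]
By Jensen's inequality, $\E[\exp(\gamma T)]\le\exp(\gamma k_0)$. The result now follows from \eqref{eq:pathwise}.
\end{proof}

\begin{remark}[Communication]\label{rem:bit}
PTR adds $O(n^4)$ numbers to each message, compared with $O(n)$ for RP3. It uses polynomially many exact arithmetic operations per round. The exponent itself needs neither long messages nor randomness, as the following variant shows.

For every set $F$ of fewer than $n$ ordered pairs of agents, flood a token from $j$ for $n$ rounds over the open links outside $F$, in the manner of \cite{hitron}. Let $\nu_{ij}(c)$ be the least $|F|$ for which agent $i$ ends without the token, or $n$ if there is no such $F$. Lemma~\ref{lem:rank} still holds. Indeed, deleting the open attack links blocks the token of a malicious agent, while deleting fewer than $\lambda-u(c)$ links cannot block that of a legitimate agent.

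For fixed $n$, epoch $m$ now needs $O(m)$ bits per link. Take $t_m=\theta m^2$ and $q_m=t_m/(2m)$ with a large enough integer $\theta=\theta(n)$. Then \emph{one extra bit per link and round} suffices, and the proofs of Theorems~\ref{thm:as} and~\ref{thm:main} are unchanged. The price is that $\theta$, and with it the transient, is exponentially large in $n$.
\end{remark}

\section{Optimality of the Exponent}
In this section, we address Problem~\ref{prob:lower}. We allow arbitrary algorithms, which may know $\mG$, use private randomness, and send messages of any size.

Fix two distinct points $a,b\in\mX$. All our hard instances use the initial points $x_i[0]=a$ and the costs
\begin{equation}\label{eq:quad}
f_i(x)=\tfrac\mu2\norm{x-a_i}^2,\qquad a_i\in\{a,b\}.
\end{equation}
The optimum $x^*$ is then the average of the points $a_i$, $i\in\mL$. A malicious agent is \emph{silent} if it always sends an empty message. It \emph{imitates} if it runs the algorithm with a cost of the form \eqref{eq:quad}, drawing its own trust observations from specified distributions.

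\subsection{A Bound for Each Network}
\begin{lemma}[Change of Measure]\label{lem:change}
Consider an instance satisfying Assumption~\ref{as:trust}, an algorithm, and an attack. Let $F$ be a set of links into $\mL$ whose observations have law $P_0$. Let $\Prt$ describe the execution in which these observations have law $\tP$ instead, with $D(\tP\|P_0)<\infty$, and everything else is unchanged. If
\[
\limsup_{k\to\infty}\Prt\big(\norm{x_i[k]-x^*}\ge\epsilon\big)>0
\]
for some $i\in\mL$ and $\epsilon>0$, then $\Exp_r\le|F|\,D(\tP\|P_0)$ for all $r\ge1$.
\end{lemma}
\begin{proof}
In both executions, $x_i[k]$ is the same function of the observations of the first $k$ rounds and of the agents' random numbers. The likelihood ratio of these variables is $\Lambda_k=\prod_{t<k}\prod_{e\in F}\frac{d\tP}{dP_0}(\alpha_e[t])$. Fix $\zeta>|F|D(\tP\|P_0)$, and let $B_k$ be the event in the statement. Then
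\[
\Pr(B_k)\ge\exp(-\zeta k)\,\E\big[\Lambda_k\mathbf 1_{B_k}\mathbf 1_{\{\ln\Lambda_k\le\zeta k\}}\big]\ge\exp(-\zeta k)\big(\Prt(B_k)-\Prt(\ln\Lambda_k>\zeta k)\big).
\]
The last probability tends to zero by the law of large numbers. Since $\E[\Delta[k]^r]\ge\epsilon^r\Pr(B_k)$, we get $\Exp_r\le\zeta$.
\end{proof}

A bound for an individual network must exclude algorithms that simply guess its legitimate set. We call an algorithm \emph{consistent} if $\Delta[k]\to0$ in probability under every attack, on every instance with costs \eqref{eq:quad} that satisfies Assumptions~\ref{as:cost}--\ref{as:trust}. No rate is required.

\begin{theorem}[Bound for Each Network]\label{thm:instance}
Fix $\mG$ and $\mL$, and let Assumptions~\ref{as:conn} and~\ref{as:trust} hold. Suppose that all legitimate links have law $P$ and all attack links have law $Q$, where $P([0,\frac12))>0$ and $Q((\frac12,1])>0$. Every consistent algorithm satisfies the following for all $r\ge1$.
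\begin{enumerate}
\item[i)] If $n_{\mL}\ge2$, there are costs \eqref{eq:quad} for which $\Exp_r\le\lambda I_{\mL}$.
\item[ii)] If some malicious agent with exactly $\delta$ legitimate out-neighbors has a legitimate in-neighbor, there are costs \eqref{eq:quad} for which $\Exp_r\le\delta I_{\mM}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first construct the alternative laws. Let $(P_0,Z)$ be $(P,\alpha-\frac12)$ in case i) and $(Q,\frac12-\alpha)$ in case ii). The function $\phi(s)=-\ln\E_{P_0}[\exp(-sZ)]$ is smooth and has $\phi'(0)>0$. Since $Z<0$ with positive probability, $\phi$ is strictly concave and tends to $-\infty$ as $s\to\infty$. It therefore attains its maximum at some $s^*>0$. This maximum is $I_{\mL}$ in case i) and $I_{\mM}$ in case ii).

For $s>s^*$, define $d\tP=\exp(\phi(s)-sZ)\,dP_0$. Then $\E_{\tP}[Z]=\phi'(s)<0$, so the means of $\tP$ and $P_0$ lie on opposite sides of $1/2$. Moreover,
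\begin{equation}\label{eq:tilt}
D(\tP\|P_0)=\phi(s)-s\phi'(s)\longrightarrow\phi(s^*)\qquad\text{as }s\downarrow s^*.
\end{equation}

i) Among the nonempty proper subsets of $\mL$ entered by exactly $\lambda$ legitimate links, choose an inclusion-minimal set $K$. Let $F$ be the set of those $\lambda$ links. The graph induced by $K$ is strongly connected. Otherwise it would have a strong component that receives no link from the rest of $K$, and this smaller set would be entered by at most $\lambda$ legitimate links.

Set $a_i=a$ on $K$ and $a_i=b$ on $\mL\setminus K$, so that $x^*\ne a$. Let $\mM$ be silent, and change the law on $F$ to $\tP$. The result is a valid execution of an instance with legitimate set $K$, in which the agents of $\mL\setminus K$ are malicious and imitate. By consistency, $x_i[k]\to a$ in $\Prt$-probability for $i\in K$. Lemma~\ref{lem:change} and \eqref{eq:tilt} give $\Exp_r\le\lambda I_{\mL}$.

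ii) Let $j$ be such a malicious agent, and let $F$ be its $\delta$ links into $\mL$. Set $a_i=a$ on $\mL$, so that $x^*=a$. Let $j$ imitate with $a_j=b$, drawing observations from $P$ on links from $\mL$ and from $Q$ on its other incoming links. Let the other malicious agents be silent, and change the law on $F$ to $\tP$.

The graph induced by $\mL\cup\{j\}$ is strongly connected, so the result is a valid execution of an instance with this legitimate set. By consistency, $x_i[k]\to(n_{\mL}a+b)/(n_{\mL}+1)\ne a$ in $\Prt$-probability for $i\in\mL$. Lemma~\ref{lem:change} and \eqref{eq:tilt} give $\Exp_r\le\delta I_{\mM}$.
\end{proof}

The hypothesis of ii) holds, for example, in every undirected network that has an attack link.

\begin{remark}[The Exponent of RP3]\label{rem:rp3}
In RP3, $x_i[k+1]$ is a weighted average that includes the vector received on every incoming link with $\beta_e[k]\ge0$. Suppose that the positive weights are at least $\omega>0$. Consider an attack link $e$ into $i$, with $Q$ as in Theorem~\ref{thm:instance}. By Cram\'er's theorem \cite{dz}, $\Pr(\beta_e[k]\ge0)=\exp(-kI_{\mM}+o(k))$. On this event, one of the two messages $a,b$ leaves $x_i[k+1]$ at distance at least $\omega\norm{a-b}/2$ from $x^*$. Hence RP3 has $\Exp_r\le I_{\mM}$, however well connected the network is.
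\end{remark}

\subsection{Minimax Bounds}
Consistency in Theorem~\ref{thm:instance} refers to our model, which allows different laws on different links and unobserved attackers. The next two bounds need no consistency. They use only instances that also satisfy the narrower assumptions of \cite{rp3}, and they apply to algorithms that know the two laws $P$ and $Q$.

Both proofs use the following observation. Let $x_0^*\ne x_1^*$ be the optima of two instances, and let $\epsilon=\norm{x_0^*-x_1^*}/2$. Every point is at distance at least $\epsilon$ from one of them. So, under any probability measure $\Prt$ and for any agent $i$,
\begin{equation}\label{eq:twopoint}
\max_{\ell\in\{0,1\}}\ \limsup_{k\to\infty}\ \Prt\big(\norm{x_i[k]-x_\ell^*}\ge\epsilon\big)\ge\tfrac12 .
\end{equation}

\begin{theorem}[Known Distributions]\label{thm:known}
Let Assumptions~\ref{as:cost}--\ref{as:base} hold. Suppose that legitimate and attack links have known, mutually absolutely continuous laws $P$ and $Q$, and that $\psi=\ln(dP/dQ)$ satisfies $|\psi|\le B$. Let
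\[
\mathsf C\triangleq\max_{0\le s\le1}\big(-\ln\E_P[\exp(-s\psi)]\big)
\]
be their Chernoff information.
\begin{enumerate}
\item[i)] PTR applied to the observations $\frac12+\psi(\alpha_e[k])/(2B)$ has $\Exp_r\ge\min\{r\ln(1/\rho),\kappa\mathsf C\}$.
\item[ii)] For every integer $h\ge1$, there are two instances on the same graph, both with $\kappa=h$, such that every algorithm has $\Exp_r\le h\mathsf C$ on at least one of them.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\chi(s)=-\ln\E_P[\exp(-s\psi)]$. Since $P\ne Q$, this function is strictly concave. It satisfies $\chi(0)=\chi(1)=0$, so its maximum $\mathsf C$ is attained at some $s^*\in(0,1)$.

i) We have $\E_P[\psi]=D(P\|Q)>0$ and $\E_Q[\psi]=-D(Q\|P)<0$, so the new observations satisfy Assumption~\ref{as:trust}. For them, $-\ln\E[\exp(-2BsZ_e)]$ equals $\chi(s)$ on legitimate links and $\chi(1-s)$ on attack links. Thus $I_{\mL},I_{\mM}\ge\mathsf C$, and Theorem~\ref{thm:main} applies.

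ii) Take a complete directed graph on a set $K$ of $h+1$ agents. Add an agent $j$ that is joined in both directions to $h$ of them. In the first instance, $\mL=K$ and $j$ imitates with observations of law $P$. It has $\lambda=\delta=h$. In the second instance, all agents are legitimate. It has $\lambda=h$ and $\delta=\infty$. Set $a_i=a$ on $K$ and $a_j=b$, so that the two optima differ.

The two executions differ only in the law on the $h$ links leaving $j$, which is $Q$ in the first and $P$ in the second. Replacing that law by $d\tP=\exp(\mathsf C-s^*\psi)\,dP$ turns both into the same execution $\Prt$. Since $\E_{\tP}[\psi]=\chi'(s^*)=0$, we have $D(\tP\|P)=D(\tP\|Q)=\mathsf C$. Now apply \eqref{eq:twopoint} to an agent of $K$ and use Lemma~\ref{lem:change}.
\end{proof}

It remains to justify the term $\lambda I_{\mM}$ in \eqref{eq:exponent}. It arises because a poorly connected agent may be unable to tell which of two groups to believe, even when each attacker has many observers.

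\begin{proposition}\label{prop:middle}
Let $1\le\lambda<\delta$ be integers, and let $J>J'>0$. There are two instances on the same graph, both with parameters $\lambda$, $\delta$, $I_{\mL}=\infty$, and $I_{\mM}\ge J'$, such that every algorithm has $\Exp_r\le\lambda J$ on at least one of them.
\end{proposition}
\begin{proof}
Let $P$ be the point mass at $\frac12+\eta$. Let $Q$ put mass $\exp(-J)$ at $\frac12+\eta$ and the remaining mass at $0$. Then $I_{\mL}=\infty$ and $D(P\|Q)=J$. Also,
\[
\phi_{\mM}(s)=-\ln\big(\exp(s\eta-J)+(1-\exp(-J))\exp(-s/2)\big).
\]
With $s=\eta^{-1/2}$, this tends to $J$ as $\eta\downarrow0$. Fix $\eta>0$ so small that $I_{\mM}\ge J'$ and the mean of $Q$ is below $1/2$.

Take disjoint sets $\mV_0,\mV_1$ of size $\delta$, with a complete directed graph on their union. Add an agent $o$ that is joined in both directions to $\lambda$ agents of each set. In instance $\ell\in\{0,1\}$, the legitimate set is $\mV_\ell\cup\{o\}$. Since $\delta>\lambda$, its edge connectivity is $\lambda$ and its observation number is $\delta$. Set $a_i=b$ on $\mV_1$ and $a_i=a$ elsewhere, so that the two optima differ.

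Define $\Prt$ by letting all agents run the algorithm, with every message between $\mV_0$ and $\mV_1$ replaced by the empty message. The links between $\mV_0$ and $\mV_1$ have law $Q$, and all other links have law $P$.

In instance $\ell$, let the agents of $\mV_{1-\ell}$ behave as they do under $\Prt$. That is, they imitate, but they are silent toward $\mV_\ell$ and treat its messages as empty. This execution differs from $\Prt$ only in that the $\lambda$ links from $\mV_{1-\ell}$ to $o$ have law $Q$ instead of $P$. Apply \eqref{eq:twopoint} to agent $o$ and use Lemma~\ref{lem:change} with $P_0=Q$ and $\tP=P$.
\end{proof}

\subsection{Average Consensus Problem}
For average consensus, the optimization term in \eqref{eq:exponent} disappears, and the upper and lower bounds meet.

\begin{corollary}[Exact Exponent for Average Consensus]\label{cor:consensus}
Let the legitimate agents seek the average of their values $a_i\in\R^d$.
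\begin{enumerate}
\item[i)] Suppose that the network satisfies the hypotheses of both parts of Theorem~\ref{thm:instance}, and that $I_{\mL}\le I_{\mM}$ or $\delta\le\lambda$. For every $r\ge1$, the largest exponent that a consistent algorithm attains on this network for all values $a_i$ is exactly $\min\{\lambda I_{\mL},\delta I_{\mM}\}$.
\item[ii)] In the setting of Theorem~\ref{thm:known}, the largest exponent that an algorithm attains on all instances with $\kappa\ge h$ is exactly $h\mathsf C$.
\end{enumerate}
PTR attains both exponents.
\end{corollary}
\begin{proof}
Take $\mX=\R^d$ and $f_i(x)=\frac\mu2\norm{x-a_i}^2$. As the base method, flood the values for $n$ rounds and then output their average. It is exact after $n$ rounds, so Assumption~\ref{as:base} holds for every $\rho\in(0,1)$ with a suitable $C_0$. By Theorem~\ref{thm:main}, PTR is consistent and has $\Exp_r\ge\Gamma$. Under the conditions of i), $\Gamma=\min\{\lambda I_{\mL},\delta I_{\mM}\}$, which is the upper bound of Theorem~\ref{thm:instance}. Part ii) follows in the same way from Theorem~\ref{thm:known}.
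\end{proof}

As an illustration, take the trust distributions from the experiments of \cite{rp3}, which are uniform on $[0.35,0.75]$ and on $[0.25,0.65]$. Every $Z_e$ is uniform on $[-0.15,0.25]$. The inequality $\ln(\sinh z/z)\le z^2/6$ gives
\[
I_{\mL}=I_{\mM}\ge\max_{s\ge0}\Big(0.05s-\frac{(0.2s)^2}{6}\Big)=\frac3{32}.
\]
Consider a complete graph with $50$ legitimate agents and any positive number of malicious ones. The trust term in \eqref{eq:old} is at most $E^2=0.0025$, and the true exponent of RP3 is at most $I_{\mM}$. The optimal exponent, which PTR attains, is $49I_{\mM}>4.5$.

\section{Conclusion}
In this work, we showed that legitimate agents in a directed network can pool their trust observations against any number of attackers, without knowing the topology or the trust distributions. The expected error of the resulting algorithm decays at the smaller of the attack-free exponent and a trust exponent that grows linearly with the connectivity. Each term of the trust exponent is necessary. For known distributions, the minimax trust exponent is $\kappa$ times the Chernoff information.

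Two questions remain open. When $I_{\mM}<I_{\mL}$ and $\lambda<\delta$, we proved optimality in the worst case but not on each individual network. In addition, our optimality results concern the exponent only. We do not claim that the transient of order $n^2/E^2$ or the message size of order $n^4$ is necessary, and over short horizons simpler methods may perform better.

\end{document}
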